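\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Gain and Leader-Growth Limits of Fixed-time Distributed Observers for Networked Euler-Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the fixed-time distributed observer of Dong and Chen can be improved within their class of time-invariant laws, where an agent stores only its estimate of the leader and receives one weighted sum of relative estimates. A dichotomy is proved for leaders of dimension at least two that are known only through a nondecreasing speed bound $|\dot\eta_0|\le\psi(|\eta_0|)$. If $\psi$ grows at most linearly, one discontinuous law meets a prescribed deadline on every leader-rooted digraph, whatever its size and weights. Otherwise, no single locally bounded law achieves even asymptotic estimation on all complete graphs with averaging weights. For a given linear leader and deadline, the observer of Dong and Chen needs gains of order at least $h$, the norm of the inverse grounded Laplacian, which can be exponential in the number of agents. A signed power of exponent $a\in[0,1)$ with a state-dependent factor lowers this to $h^a$, the optimal order for that structure on every network. A robust torque law then gives fixed-time synchronization of uncertain Euler-Lagrange systems to a linear leader, using no network information when $a=0$.
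\end{abstract}

\section{Introduction}

Fixed-time coordination asks a group of agents to complete a task exactly, before a deadline that is valid for all initial conditions \cite{polyakov}. Protocols with this property were obtained for integrators on undirected graphs in \cite{parsegov} and for second-order agents in \cite{zuo}. For directed graphs, distributed fixed-time observers were used for second-order agents in \cite{ni} and for rigid spacecraft in \cite{hong}. The usual design feeds back a sublinear and a superlinear power of the local disagreement. It removes the initial conditions from the settling-time bound, but the bound depends on the network.

For uncertain Euler-Lagrange systems, Dong and Chen \cite{dong} solved the fixed-time synchronization problem with an arbitrary linear leader on an arbitrary leader-rooted digraph. Their gain condition and settling-time bound involve a diagonal Lyapunov matrix of the whole network, as do those of the recent design under denial-of-service attacks in \cite{cao26}. However, the class of laws in which \cite{dong} poses the problem is wider than its solution. In particular, it lets the correction term of an observer depend on the agent's own estimate.

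Network information can be dispensed with at a price. Adaptive gains \cite{li} add states and give asymptotic convergence. Signum protocols \cite{cortes,cao10} converge at a rate independent of the graph, but their settling time grows with the initial error, and the estimator of \cite{cao10} needs a leader of bounded speed. A deadline can also be enforced by a common clock, through a sampling schedule \cite{zhao} or a gain that diverges at the deadline \cite{wang}. Converse results are less common. The recent bounds in \cite{abdelaal}, for example, concern the gain and arrival time of a single loop and do not address the role of the network.

This paper establishes two limits of the class of \cite{dong}, together with observers that attain them. The first concerns the leader. In dimension at least two, a single law can estimate all leaders with a given speed bound on all weighted networks if and only if that bound grows at most linearly (Theorem~\ref{th:growth}). Any deadline can be met below this threshold, and even asymptotic estimation fails above it. Either one more transmitted scalar or a bound on one network parameter $h$ removes the obstruction. The second limit concerns the gain (Theorem~\ref{th:gain}). For a given linear leader and deadline, the observer of \cite{dong} needs gains of order at least $h$ on every network, while the least gain of our observer with exponent $a$ is of order $h^a$. Moreover, a correction term that meets one deadline on all networks must be discontinuous and must depend on the agent's own estimate. Finally, the synchronization problem of \cite{dong} is solved in its original class with a deadline and gains that do not depend on the network (Theorem~\ref{th:sync}).

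The following notation is used. For a vector, $|x|$ is the maximum norm and $\|x\|$ is the Euclidean norm, and matrices carry the induced norms. The $k$-th entry of $x_i$ is $x_{ik}$, and $\mathbf 1$ is the vector of ones. For $a>0$, $\sig^a(x)$ has entries $\sign(x_k)|x_k|^a$, and $\sig^0(x)=\sign(x)$ is taken entrywise. Relations involving time derivatives hold almost everywhere.

\section{Problem Formulation}

As in \cite{dong}, the followers are
\begin{align}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\quad q_i\in\mathbb R^m,\quad i=1,\cdots,N. \label{plant}
\end{align}
The functions $M_i=M_i^T$, $C_i$ and $G_i$ are continuous and unknown, and they satisfy
\begin{align}
k_{\underline m}I_m\le M_i(q_i)\le k_{\overline m}I_m,\quad \|C_i(q_i,\dot q_i)\|\le k_c\|\dot q_i\|,\quad \|G_i(q_i)\|\le k_g \label{km}
\end{align}
with known positive constants. The leader of \cite{dong} is
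\begin{align}
\dot\eta_0=S\eta_0,\quad q_0=E\eta_0,\quad \eta_0\in\mathbb R^n. \label{leader}
\end{align}
For the estimation problem we also consider leaders without a model. Given a continuous nondecreasing $\psi:[0,\infty)\to[0,\infty)$, let $\mathcal L_\psi$ be the set of locally absolutely continuous $\eta_0:[0,\infty)\to\mathbb R^n$ with $|\dot\eta_0|\le\psi(|\eta_0|)$. The trajectories of \eqref{leader} belong to $\mathcal L_\psi$ for $\psi(r)=|S|r$.

A network is a digraph on $\mathcal V=\{0,1,\cdots,N\}$, with $a_{ij}>0$ if agent $i$ hears agent $j\ne i$, and $a_{ij}=0$ otherwise. Its grounded Laplacian $H\in\mathbb R^{N\times N}$ has diagonal entries $\sum_{j=0}^Na_{ij}$ and off-diagonal entries $-a_{ij}$. The class of control laws in \cite{dong} is
\begin{align}
\tau_i=f_{1i}(q_i,\dot q_i,\eta_i,\dot\eta_i),\quad
\dot\eta_i=f_{2i}(\eta_i,y_i),\quad y_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j), \label{class}
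\end{align}
with $\eta_i\in\mathbb R^n$. We call the $\eta$-subsystem the observer and write $\bar\eta_i=\eta_i-\eta_0$.

All laws are locally bounded, and they may be discontinuous. Each law $f$ is interpreted through its Krasovskii regularization
\begin{align*}
F(z)=\bigcap_{\delta>0}\overline{\rm co}\,\{f(z'):|z'-z|<\delta\}.
\end{align*}
Thus an observer solution is a locally absolutely continuous function with $\dot\eta_i\in F_{2i}(\eta_i,y_i)$ for every $i$. Such solutions exist locally and can be continued while they are bounded \cite{filippov}. They include the Filippov solutions, and they are the classical ones for continuous laws. Uniqueness is not assumed. The requirements below are imposed on all maximal solutions from all initial conditions.

{\bf Estimation problem:} The observer {\em converges} if its solutions exist on $[0,\infty)$ and $\bar\eta_i(t)\to0$ for all $i$. It {\em settles by $T$} if, in addition, $\bar\eta_i(t)=0$ for all $i$ and $t\ge T$.

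{\bf Fixed-time synchronization problem:} Let $x$ collect the errors $q_i-q_0$, $\dot q_i-\dot q_0$ and $\bar\eta_i$. Given $T>0$, find a law \eqref{class} under which the solutions of \eqref{plant} and \eqref{leader} exist on $[0,\infty)$, $x=0$ is Lyapunov stable, and $x(t)=0$ for $t\ge T$.

Every network in this paper satisfies the following assumption.

\begin{Assumption}\label{a1}
Each follower can be reached from node $0$ by a directed path.
\end{Assumption}

\begin{Remark}
Under Assumption~\ref{a1}, $H$ is a nonsingular M-matrix, so $H^{-1}$ has nonnegative entries \cite{horn}. Define
\begin{align*}
h=|H^{-1}\mathbf 1|=|H^{-1}|,\quad [w_1,\cdots,w_N]^T=H^{-1}\mathbf 1/h,\quad w_0=0.
\end{align*}
Then $\max_iw_i=1$, and every follower has $w_i>0$ and
\begin{align}
\sum_{j=0}^Na_{ij}(w_i-w_j)=1/h. \label{w}
\end{align}
We denote by $\mathcal K_N$ the complete averaging network, where each follower hears all $N$ other agents with weight $1/N$. It has $h=N$ and $w_i=1$ for $i\ge1$. If all its followers have the same state $\eta$, then $y_i=(\eta-\eta_0)/N$.
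\end{Remark}

Three technical lemmas will be needed.

\begin{Lemma}\label{lem:graph}
Let $z_0,\cdots,z_N\in\mathbb R$ and $s\ge0$.
(i) If a follower $i$ maximizes $z_j-sw_j$ over $j\in\mathcal V$, then $\sum_ja_{ij}(z_i-z_j)\ge s/h$.
(ii) If $\max_jz_j>z_0$, then some maximizer $i$ of $z_j$ has $\sum_ja_{ij}(z_i-z_j)>0$.
\end{Lemma}
\begin{Proof}
For (i), use $z_i-z_j\ge s(w_i-w_j)$ and \eqref{w}. For (ii), a path from node $0$ enters the set of maximizers through an edge from some $j$ to some $i$ with $z_j<z_i$. The other terms of the sum at $i$ are nonnegative.
\end{Proof}

\begin{Lemma}\label{lem:max}
The maximum $V$ of finitely many absolutely continuous functions $V_l$ is absolutely continuous. For almost every $t$, $\dot V(t)=\dot V_l(t)$ for every $l$ with $V_l(t)=V(t)$.
\end{Lemma}
\begin{Proof}
The maximum is a Lipschitz function of its arguments. The nonnegative function $V-V_l$ has zero derivative at every interior zero where it is differentiable.
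\end{Proof}

\begin{Lemma}\label{lem:compact}
(\cite[Section 7]{filippov}) Let $P$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. If all maximal solutions of $\dot z\in P(z)$ starting in a compact set exist on $[0,t]$, then their restrictions form a compact subset of $C([0,t];\mathbb R^n)$.
\end{Lemma}

\section{Distributed Observer Design}

By \eqref{w}, an estimation error of size $h$ can produce disagreements $y_i$ of size one. A superlinear function of $y_i$ therefore reacts weakly to some very large errors. We place the superlinear factor on the agent's own estimate instead:
\begin{align}
\dot\eta_i=A\eta_i-c\,(1+|\eta_i|)^2\sig^a(y_i),\quad i=1,\cdots,N. \label{ob}
\end{align}
As in the analysis of signum protocols \cite{cortes,cao10}, the proof follows the extreme agents. The new difficulty is that an agent near the origin has a small gain, although the leader may be far away and fast.

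\begin{Lemma}\label{lem:ob}
Consider \eqref{ob} in either of the following cases:
\begin{itemize}
\item[(A)] the leader is \eqref{leader}, $A=S$, $\sigma=|S|$ and $0\le a<1$;
\item[(B)] the leader satisfies $|\dot\eta_0|\le\sigma(1+|\eta_0|)$, $A=0$ and $a=0$.
\end{itemize}
The observer settles by $T$ if
\begin{align}
c\ge h^a\max\Big\{20\sigma,\ \frac{32}{(1-a)T}\Big\}. \label{gain}
\end{align}
If in addition $\delta_0=\max_i|\bar\eta_i(0)|\le1/2$, then $|\bar\eta_j(t)|\le2\delta_0$ for all $j$ and $t$, and in case (A),
\begin{align}
\int_0^\infty|\dot\eta_j-S\eta_j|\,dt\le36(2h|H|)^a\delta_0. \label{L1}
\end{align}
\end{Lemma}

\begin{Proof}
Put $\lambda=ch^{-a}\ge20\sigma$, $\theta=8/\lambda$ and $\rho_j=1+|\eta_j|$ for $j\in\mathcal V$. In both cases $|A|\le\sigma$ and $|\dot\eta_0|\le\sigma\rho_0$.

We first show that every estimate attains the leader's order of magnitude by time $\theta$. Fix a coordinate $k$ and a sign $\epsilon=\pm1$. Let $z_j=\epsilon\eta_{jk}$ and $V=\max_{i\ge1}(z_i-w_i)$. When $V>z_0$, Lemma~\ref{lem:graph}(i) gives $\epsilon y_{ik}\ge1/h$ at a maximizer $i$. Since $\rho_i\ge\max\{1,|V|\}$, Lemma~\ref{lem:max} gives
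\begin{align}
\dot V\le\sigma\rho_i-\lambda\rho_i^2\le-\frac\lambda2\max\{1,V^2\}\quad\mbox{when }V>z_0. \label{dV}
\end{align}
Hence $V(t)\le\max\{V(0),\max_{[0,t]}z_0\}$. This holds for all $k$ and $\epsilon$, so the solutions exist on $[0,\infty)$.

Let $t\ge\theta$ and $\bar z=\max_{[t-\theta,t]}z_0$, and suppose $V(t)>\bar z$. By \eqref{dV}, $V$ cannot cross the level $\bar z$ upwards in $[t-\theta,t]$, so $V>\bar z$ on this whole interval. Then
\begin{align*}
4=\frac{\lambda\theta}2\le\int_{V(t)}^{V(t-\theta)}\frac{dv}{\max\{1,v^2\}}<\int_{-\infty}^{\infty}\frac{dv}{\max\{1,v^2\}}=4,
\end{align*}
a contradiction. Thus $V(t)\le\bar z$. By Gronwall's inequality and $\sigma\theta\le0.4$,
\begin{align*}
\bar z-z_0(t)\le(e^{\sigma\theta}-1)\rho_0(t)\le\rho_0(t)/2.
\end{align*}
As $z_i\le V+1$, we obtain, for $t\ge\theta$,
\begin{align}
|\bar\eta_i|\le1+\rho_0/2,\quad i=1,\cdots,N. \label{coarse}
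\end{align}
Whenever \eqref{coarse} holds, we have $\rho_0\le\rho_i+1+\rho_0/2$, and therefore
\begin{align}
\rho_0\le4\rho_i,\qquad|\bar\eta_i|\le3\rho_i. \label{comp}
\end{align}

Next, let $U=\max_{i\ge1}|\bar\eta_i|/(1+w_i)$, and consider a time at which $U>0$ and \eqref{coarse} holds. Choose $i,k,\epsilon$ with $\epsilon\bar\eta_{ik}=(1+w_i)U$. Then $i$ maximizes $\epsilon\bar\eta_{jk}-Uw_j$ over $\mathcal V$, so
\begin{align}
\epsilon y_{ik}\ge U/h. \label{yU}
\end{align}
Consequently,
\begin{align*}
(1+w_i)\dot U\le|A\eta_i-\dot\eta_0|-\lambda\rho_i^2U^a.
\end{align*}
We bound the first term on the right by \eqref{comp}. In case (A) it is at most $2\sigma U\le2\sigma(3\rho_i)^{1-a}U^a$, and in case (B) it is at most $4\sigma\rho_i$. In both cases it is at most $6\sigma\rho_i^2U^a\le\lambda\rho_i^2U^a/2$. Since $1+w_i\le2$ and $U\le3\rho_i$,
\begin{align}
\dot U\le-\frac\lambda4\rho_i^2U^a\le-\frac\lambda4\max\{1,U^2/9\}\,U^a. \label{dU}
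\end{align}
Thus $U$ reaches zero, and stays there, no later than
\begin{align*}
\theta+\frac{4\cdot3^{1-a}}\lambda\Big(\frac1{1-a}+\frac1{1+a}\Big)\le\frac{32}{\lambda(1-a)}\le T.
\end{align*}

Finally, \eqref{coarse} holds automatically when $U\le3/4$. If $\delta_0\le1/2$, then \eqref{dU} therefore applies from time zero, and $|\bar\eta_j|\le2U\le2\delta_0\le1$. In particular, $\rho_j\le3\rho_i$ for any two followers. In case (A), as long as $U>0$,
\begin{align*}
|\dot\eta_j-S\eta_j|\le9c\rho_i^2(2|H|U)^a\le-36(2h|H|)^a\dot U.
\end{align*}
The left side vanishes once $U=0$. Integration gives \eqref{L1}.
\end{Proof}

\begin{Remark}
For $a>0$ the observer is continuous. For $a=0$, condition \eqref{gain} contains no network quantity, and an agent needs only the signs of the entries of $y_i$.
\end{Remark}

\section{Lower Bounds for Distributed Observers}

We first ask whether the linear growth in case (B) can be relaxed. The key fact is that, in dimension at least two, a sufficiently fast leader can evade a follower forever while both remain bounded.

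\begin{Lemma}\label{lem:evade}
Let $n\ge2$, let $f$ be an observer law with regularization $F$, and fix $p^*\in\mathbb R^n$ with $\|p^*\|=3$. Suppose that $f$ converges on $\mathcal K_1$ for the two constant leaders $\pm p^*$. Then there are bounded, globally Lipschitz functions $\eta,y:[0,\infty)\to\mathbb R^n$ with
\begin{align}
\dot\eta\in F(\eta,y),\qquad\|y(t)\|\ge1\ \mbox{ for all }t\ge0. \label{evade}
\end{align}
\end{Lemma}

\begin{Proof}
For $p=\pm p^*$, consider the solutions of $\dot\eta\in F(\eta,\eta-p)$ with $\|\eta(0)\|\le6$. They all enter the open ball $\|\eta-p\|<2$ within a common time. Otherwise, Lemma~\ref{lem:compact} and a diagonal argument would give a solution that never enters this ball, contrary to convergence. By Lemma~\ref{lem:compact} again, there is $B\ge6$ such that these solutions satisfy $\|\eta\|\le B$ until they enter the ball. Let $L\ge1$ bound the Euclidean norms of the elements of $F(\eta,y)$ for $\|\eta\|\le6$ and $\|y\|\le9$.

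We construct a moving point $p(t)$ and a solution of $\dot\eta\in F(\eta,\eta-p(t))$ by alternating two phases, starting from $\eta(0)=0$ and $p(0)=p^*$.

{\em Waiting phase.} This phase starts with $p=\pm p^*$, $\|\eta\|\le6$ and $\|\eta-p\|\ge3$. Hold $p$ constant and follow any solution until the first time that $\|\eta-p\|=2$. Call the values at that time $\eta'$ and $p'$. Then $\|\eta'\|\le5$ and $4\le\|\eta'+p'\|\le8$.

{\em Moving phase.} Move $p$ from $p'$ along the sphere $\|p-\eta'\|=2$ until it meets the segment from $\eta'$ to $-p'$, and then along this segment to $-p'$. This is possible because $n\ge2$. The path can be chosen with length at most $2\pi+6<13$, and it satisfies $2\le\|p-\eta'\|\le8$. Traverse it at constant speed in time $1/L$, and follow any solution. As long as $\|\eta-\eta'\|\le1$, we have $\|\eta\|\le6$ and $\|\eta-p\|\le9$, so $\|\dot\eta\|\le L$. Hence $\|\eta-\eta'\|\le1$ and $\|\eta-p\|\ge1$ throughout the phase. At its end, $p=-p'$, $\|\eta\|\le6$ and $\|\eta-p\|\ge3$, so a new waiting phase can start.

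Each moving phase lasts $1/L$, so the phases cover $[0,\infty)$. Throughout, $\|\eta\|\le B$, $\|p\|\le13$ and $\|\dot p\|\le13L$. Since $F$ is bounded on bounded sets, $\dot\eta$ is bounded too. The functions $\eta$ and $y=\eta-p$ have the required properties.
\end{Proof}

The point $p(t)$ is usually too fast to be an admissible leader. However, a distant leader heard with a small weight produces the same signal $y$. Its distance and speed scale by the same factor, so any superlinear speed bound eventually admits it. This leads to the first main result.

\begin{Theorem}\label{th:growth}
Let $n\ge2$ and let $\psi$ be continuous and nondecreasing. Consider observers of the form \eqref{class} in which one locally bounded map $f$ serves as $f_{2i}$ for all agents of all networks. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\sup_{r\ge0}\psi(r)/(1+r)<\infty$.
\item[(ii)] For every $T>0$, some $f$ settles by $T$ on every network satisfying Assumption~\ref{a1}, for every leader in $\mathcal L_\psi$.
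\item[(iii)] Some $f$ converges on every $\mathcal K_N$, $N\ge1$, for every bounded leader in $\mathcal L_\psi$.
\end{itemize}
Moreover, suppose that (i) fails and that $f$ converges on $\mathcal K_1$ for constant leaders. Then, for arbitrarily large $N$, there are a bounded leader in $\mathcal L_\psi$ and a solution on $\mathcal K_N$ with $\|\bar\eta_i(t)\|\ge N$ for all followers $i$ and all $t\ge0$.
\end{Theorem}

\begin{Proof}
Case (B) of Lemma~\ref{lem:ob} shows that (i) implies (ii), and (ii) clearly implies (iii). Constant leaders belong to $\mathcal L_\psi$, so it remains to prove the last assertion.

Take $\eta$ and $y$ from Lemma~\ref{lem:evade}, and let $K$ bound $\|\eta\|$, $\|\dot\eta\|$ and $\|\dot y\|$. On $\mathcal K_N$, set
\begin{align*}
\eta_1=\cdots=\eta_N=\eta,\qquad\eta_0=\eta-Ny.
\end{align*}
Then $y_i=y$, so this is an observer solution by \eqref{evade}, and $\|\bar\eta_i\|=N\|y\|\ge N$. The leader is bounded, and for $N\ge2K$ it satisfies
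\begin{align*}
|\eta_0|\ge\frac{N}{2\sqrt n},\qquad|\dot\eta_0|\le2KN.
\end{align*}
Since (i) fails, there are $r_l\to\infty$ with $\psi(r_l)/r_l\to\infty$. Take $N=\lceil2\sqrt n\,r_l\rceil$. For all large $l$,
\begin{align*}
\psi(|\eta_0|)\ge\psi(r_l)\ge2KN\ge|\dot\eta_0|,
\end{align*}
so $\eta_0\in\mathcal L_\psi$.
\end{Proof}

The next lemma shows that the obstruction disappears for a scalar leader, with one extra state, or with a bound on $h$.

\begin{Lemma}\label{lem:relax}
Let $\psi$ be continuous and nondecreasing, let $c=8/T$, and put $\gamma(z)=2\psi(|z|)+c(1+z^2)$. Each of the following observers settles by $T$ for every leader in $\mathcal L_\psi$.
\begin{itemize}
\item[(i)] For $n=1$, on every network: $\dot\eta_i=-\gamma(\eta_i)\sign(y_i)$.
\item[(ii)] For any $n$, on every network, if the agents also exchange scalars $r_i$ with $r_0=|\eta_0|$:
\begin{align*}
\dot r_i&=-\gamma(r_i)\sign\Big(\sum_{j=0}^Na_{ij}(r_i-r_j)\Big),\\
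\dot\eta_i&=-\big[\psi(|r_i|)+c+c(|\eta_i|+|r_i|)^2\big]\sign(y_i).
\end{align*}
\item[(iii)] For any $n$, on every network with $h\le\bar h$:
\begin{align*}
\dot\eta_i=-\big[\psi(|\eta_i|+2\bar h|y_i|)+c+c\bar h^2|y_i|^2\big]\sign(y_i).
\end{align*}
\end{itemize}
\end{Lemma}

\begin{Proof}
By Lemmas~\ref{lem:graph}(ii) and \ref{lem:max}, the largest follower value in any coordinate decreases whenever it exceeds the leader's value. The smallest value behaves symmetrically. Hence the solutions exist on $[0,\infty)$ in all three cases.

For (i), let $V=\max_{i\ge1}\eta_i$ and $\Gamma(z)=\int_0^zds/\gamma(s)$. When $V>\eta_0$, the same lemmas give $\dot V=-\gamma(V)$, while $|\dot\eta_0|\le\gamma(\eta_0)/2$. So $\Gamma(V)-\Gamma(\eta_0)$, which is less than $\pi/c$, decreases at rate at least $1/2$ while it is positive. The minimum is treated in the same way, and the observer settles by $2\pi/c$.

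For (ii), $|\dot r_0|\le\psi(r_0)$, so (i) gives $r_i=|\eta_0|$ for $t\ge2\pi/c$. From then on, $|\bar\eta_i|\le|\eta_i|+|r_i|$. By Lemma~\ref{lem:graph}(ii), $V=\max_i|\bar\eta_i|$ satisfies $\dot V\le-c(1+V^2)$ while it is positive. The total time is at most $5\pi/(2c)<T$.

For (iii), take $U$ and its maximizer $i$ as in the proof of Lemma~\ref{lem:ob}. Inequality \eqref{yU} does not depend on the law. It gives $U\le\bar h|y_i|$ and $|\eta_0|\le|\eta_i|+2\bar h|y_i|$. Hence $\dot U\le-c(1+U^2)/2$ while $U>0$, and the observer settles by $\pi/c$.
\end{Proof}

We now return to the linear leader \eqref{leader} and ask whether the factor $h^a$ in \eqref{gain} is necessary. Write an observer of the class \eqref{class} as $f_{2i}(\eta,y)=S\eta-g_i(\eta,y)$, and let
\begin{align*}
\sigma=|S|,\qquad\vartheta=\frac{e^{-2\sigma T}}{3T}.
\end{align*}

\begin{Lemma}\label{lem:gain}
Suppose that the observer settles by $T$ for the leader $\eta_0\equiv0$. Let $r>0$ and $\omega\ge0$, and assume one of the following.
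\begin{itemize}
\item[(i)] For all $i$, $k$ and $\epsilon=\pm1$, $\epsilon g_{ik}(\eta,y)\le\omega$ whenever $|\eta|<r$ and $\epsilon y_k<r/h$.
\item[(ii)] The network is $\mathcal K_N$, all $g_i$ equal $g$, and $|g(\eta,y)|\le\omega$ whenever $|\eta|<r$ and $|y|<r/N$.
\end{itemize}
Then $\omega\ge\vartheta r$.
\end{Lemma}

\begin{Proof}
The bounds are assumed on open sets, so they also hold for the regularized laws. Put $\delta=re^{-\sigma T}/3$, and take a solution of $\dot\xi=S\xi$ with $|\xi(T)|=\delta$. Then $|\xi|\le r/3$ on $[0,T]$. Start the observer at $\eta_i(0)=w_i\xi(0)$. In case (ii), choose a solution whose followers all coincide; it is obtained from a maximal solution of $\dot\eta\in F(\eta,\eta/N)$, where $F$ regularizes the common law.

The function $D=\max_{i\ge1}|w_i\xi-\eta_i|$ satisfies $D(0)=0$ and $D(T)=\delta$. Let $t_1\le T$ be the first time that $D=\delta$. On $[0,t_1]$ we have $|\eta_i|\le2r/3$. Choose $i,k,\epsilon$ with $\epsilon(w_i\xi_k-\eta_{ik})=D$. Apply Lemma~\ref{lem:graph}(i) with $s=0$ to $z_j=\epsilon(w_j\xi_k-\eta_{jk})$. Together with \eqref{w}, this gives
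\begin{align*}
\epsilon y_{ik}\le\epsilon\xi_k/h<r/h.
\end{align*}
In case (ii) we also have $|y_i|=|\eta_i|/N<r/N$. In either case, $\dot D\le\sigma D+\omega$ on $[0,t_1]$. Therefore $\delta\le\omega Te^{\sigma T}$, which is the claim.
\end{Proof}

\begin{Theorem}\label{th:gain}
Consider observers that settle by $T$ for all trajectories of \eqref{leader}.
\begin{itemize}
\item[(i)] On every network, the observer of \cite{dong}, for which $g_i=c_1y+c_2\sig^a(y)+c_3\sig^b(y)$ with positive gains and exponents, must have $c_1+c_2+c_3\ge\vartheta h$.
\item[(ii)] On every network, an observer with $g_i=\gamma_i(\eta)\sig^a(y)$, $\gamma_i\ge0$ and $0\le a<1$ must have $\max_i\sup_{|\eta|<1}\gamma_i(\eta)\ge\vartheta h^a$. In particular, the infimum $c^*$ of the positive gains for which \eqref{ob} with $A=S$ settles by $T$ satisfies
\begin{align*}
\frac\vartheta4\,h^a\le c^*\le\max\Big\{20\sigma,\ \frac{32}{(1-a)T}\Big\}\,h^a.
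\end{align*}
\item[(iii)] If one locally bounded map $g$ serves all agents on every $\mathcal K_N$, then $g$ is discontinuous and is not a function of $y$ alone.
\end{itemize}
\end{Theorem}

\begin{Proof}
For (i), apply Lemma~\ref{lem:gain}(i) with $r=h$ and $\omega=c_1+c_2+c_3$. For (ii), apply it with $r=1$ and $\omega=h^{-a}\max_i\sup_{|\eta|<1}\gamma_i(\eta)$. The upper bound on $c^*$ is Lemma~\ref{lem:ob}.

For (iii), Lemma~\ref{lem:gain}(ii) gives
\begin{align}
\sup\{|g(\eta,y)|:|\eta|<r,\ |y|<r/N\}\ge\vartheta r\quad\mbox{for all }r>0,\ N\ge1. \label{mod}
\end{align}
With $r=N\to\infty$, this excludes a locally bounded function of $y$ alone. Suppose that $g$ is continuous. For $t\ge T$ the observer follows the leader exactly, and $\eta_0(T)$ is arbitrary, so $g(\eta,0)=0$ for all $\eta$. Uniform continuity on compact sets then contradicts \eqref{mod} with $r=1$ and $N\to\infty$.
\end{Proof}

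\begin{Remark}
The observer in \eqref{class} is not influenced by the manipulators, and its errors are part of $x$. Theorem~\ref{th:gain} therefore also applies to the synchronization problem, whatever torque law is used.
\end{Remark}

\section{Robust Controller Design}

The torque law of \cite{dong} uses $\dot\eta_i$, which is discontinuous in \eqref{ob} when $a=0$. We give a law that avoids this signal and analyze it from time zero. It keeps the unit-vector domination of \cite{galicki,dong}, and its Lyapunov function is a radial version of the one used in adding a power integrator \cite{qian}.

Let $\ell(r)=\min\{r^2,r^{1/2}\}$, whose inverse is $\ell^{-1}(r)=\max\{r^{1/2},r^2\}$. On $\mathbb R^m$, define the mutually inverse odd maps
\begin{align*}
\chi(z)=\ell(\|z\|)\frac z{\|z\|},\qquad\phi(z)=\ell^{-1}(\|z\|)\frac z{\|z\|},\qquad\chi(0)=\phi(0)=0.
\end{align*}
For one agent $i$ and a parameter $\kappa>0$, put
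\begin{align*}
\bar q=q_i-E\eta_i,\quad\bar v=\frac{\dot q_i-ES\eta_i}\kappa,\quad\zeta=\bar q+\chi(\bar v),\quad\mu=\max\{\|\bar v\|,\|\phi(\bar q)\|\}.
\end{align*}
The torque is zero when $\zeta=0$, and otherwise
\begin{align}
\tau_i=-k_{\overline m}\Big(\frac{k_c\|\dot q_i\|^2+k_g}{k_{\underline m}}+\|ES^2\eta_i\|+16\kappa^2(1+\mu^2)\Big)\frac\zeta{\|\zeta\|}. \label{torque}
\end{align}

\begin{Lemma}\label{lem:torque}
Let $\eta_i$ be locally Lipschitz on $[0,\infty)$, and let $d=\dot\eta_i-S\eta_i$. Under \eqref{km}, the solutions of \eqref{plant} and \eqref{torque} exist on $[0,\infty)$. If $d=0$ for $t\ge T_1$, then $\bar q=\bar v=0$ for $t\ge T_1+48/\kappa$. Moreover, $\sup_t\|(\bar q(t),\bar v(t))\|\to0$ as $\|(\bar q(0),\bar v(0))\|+\int_0^\infty|d|\,dt\to0$.
\end{Lemma}

\begin{Proof}
Let $\Phi(z)=\int_0^{\|z\|}\ell(r)dr$ and $\Psi(z)=\int_0^{\|z\|}\ell^{-1}(r)dr$. These functions are continuously differentiable, with gradients $\chi$ and $\phi$. Define
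\begin{align*}
W=\Phi(\bar v)+\bar q^T\bar v+2\Psi(\bar q).
\end{align*}
Young's inequality, the convexity of $\Phi$, and $\ell^{-1}(sr)\le s^2\ell^{-1}(r)$ for $s\ge1$ give
\begin{align*}
|\bar q^T\bar v|\le\Phi(\tfrac45\bar v)+\Psi(\tfrac54\bar q)\le\tfrac45\Phi(\bar v)+\tfrac{125}{64}\Psi(\bar q).
\end{align*}
So $W$ is positive definite and proper. Since $\|\bar q\|\le\ell(\mu)$, each of $\Phi(\bar v)$, $|\bar q^T\bar v|$ and $\Psi(\bar q)$ is at most $\mu\ell(\mu)$. Hence
\begin{align}
W\le4\min\{\mu^3,\mu^{3/2}\}. \label{Wup}
\end{align}

The map $\chi$ is locally Lipschitz. At a point of norm $r\notin\{0,1\}$, its Jacobian is symmetric, with eigenvalues in $\{\ell'(r),\ell(r)/r\}$. For $r\le\mu$, both values are at least $r/(2(1+\mu^2))$. The mean of the norm along a segment is at least a quarter of the segment's length. Integrating the Jacobian along the segment from $-\phi(\bar q)$ to $\bar v$ therefore gives
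\begin{align}
\|\zeta\|=\|\chi(\bar v)-\chi(-\phi(\bar q))\|\ge\frac{\|\bar v+\phi(\bar q)\|^2}{8(1+\mu^2)}. \label{zeta}
\end{align}

The error equations are
\begin{align*}
\dot{\bar q}=\kappa\bar v-Ed,\qquad
\kappa\dot{\bar v}=M_i^{-1}(\tau_i-C_i\dot q_i-G_i)-ES^2\eta_i-ESd,
\end{align*}
and $\dot W=\zeta^T\dot{\bar v}+(\bar v+2\phi(\bar q))^T\dot{\bar q}$. Note that $\|\zeta\|\le2\mu$ because $\ell(r)\le r$. Using \eqref{km}, \eqref{torque} and then \eqref{zeta}, we obtain, also when $\zeta=0$,
\begin{align}
\dot W&\le-16\kappa(1+\mu^2)\|\zeta\|+\kappa\|\bar v+\phi(\bar q)\|^2-\kappa\|\phi(\bar q)\|^2+K\mu|d|\nonumber\\
&\le-\kappa\|\bar v+\phi(\bar q)\|^2-\kappa\|\phi(\bar q)\|^2+K\mu|d|\nonumber\\
&\le-\frac\kappa2\mu^2+K\mu|d|, \label{dW}
\end{align}
where $K$ depends only on $E$, $S$ and $\kappa$.

It follows that $\dot W\le K^2|d|^2/(2\kappa)$, which excludes finite escape. When $d=0$, \eqref{Wup} and \eqref{dW} give
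\begin{align*}
\dot W\le-\frac\kappa2\max\{(W/4)^{2/3},(W/4)^{4/3}\}.
\end{align*}
Thus $W$ vanishes within time $(8/\kappa)(3+3)=48/\kappa$ and remains zero. Finally, $\mu$ is bounded on $\{W\le1\}$, so $\dot W\le K'|d|$ there for a constant $K'$. Hence $W(t)\le W(0)+K'\int_0^\infty|d|\,dt$ for all $t$ whenever the right side is less than one. This proves the last assertion.
\end{Proof}

Combining Lemmas~\ref{lem:ob} and \ref{lem:torque} gives the synchronization result.

\begin{Theorem}\label{th:sync}
Let $T>0$ and $0\le a<1$. Under \eqref{km} and Assumption~\ref{a1}, the fixed-time synchronization problem for \eqref{plant} and \eqref{leader} is solved with deadline $T$ by \eqref{ob} and \eqref{torque}, where
\begin{align*}
A=S,\qquad c\ge h^a\max\Big\{20|S|,\ \frac{64}{(1-a)T}\Big\},\qquad\kappa=\frac{96}T.
\end{align*}
For $a=0$, the same law meets the deadline on every network.
\end{Theorem}

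\begin{Proof}
The observer settles by $T/2$, so Lemma~\ref{lem:torque} gives $\bar q=\bar v=0$ for $t\ge T$. Since
\begin{align*}
q_i-q_0=\bar q+E\bar\eta_i,\qquad\dot q_i-\dot q_0=\kappa\bar v+ES\bar\eta_i,
\end{align*}
we have $x(t)=0$ for $t\ge T$. Lyapunov stability, uniformly in $\eta_0(0)$, follows from these identities, the bound $|\bar\eta_i|\le2\delta_0$, \eqref{L1}, and the last assertion of Lemma~\ref{lem:torque}.
\end{Proof}

\section{An Example}

Take the leader used in \cite{dong}, with $S=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $E=I_2$, and any manipulators satisfying \eqref{km} with $m=2$. Let follower $i<N$ hear agents $i-1$ and $N$, and let follower $N\ge2$ hear agent $N-1$. All weights equal one, and no agent hears more than two others. The numbers $u_i=2^N-2^{N-i}$ satisfy
\begin{align*}
u_0=0,\qquad2u_i-u_{i-1}-u_N=1\ \ (1\le i<N),\qquad u_N-u_{N-1}=1.
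\end{align*}
Hence $H^{-1}\mathbf 1=[u_1,\cdots,u_N]^T$ and $h=2^N-1$.

Let $N=40$, and require the observer to settle by time $1$. By Theorem~\ref{th:gain}(i), the observer of \cite{dong} needs
\begin{align*}
c_1+c_2+c_3\ge e^{-2}(2^{40}-1)/3>4.9\times10^{10},
\end{align*}
whatever its exponents. By Lemma~\ref{lem:ob}, the continuous observer \eqref{ob} with $a=1/40$ meets the deadline with $c=66$. For $a=0$, the gain $c=32$ suffices on this and every other network. With $\kappa=48$, the manipulators are synchronized by time $2$ in both cases.

The improvement concerns settling time, not sensitivity to measurement errors. For instance, let $n=1$ and $S=0$, and suppose that every agent measures $y_i-\delta$. Then $\bar\eta_i=\delta u_i$ is an equilibrium of both \eqref{ob} and the observer of \cite{dong}, with largest error $h|\delta|$.

\section{Conclusion}

This paper has determined two limits of the class of control laws introduced in \cite{dong}. In dimension at least two, linear growth of the leader's speed bound is the exact threshold for estimation by one law on all weighted networks. For a linear leader, a state-dependent factor lowers the required gain from order at least $h$ to order $h^a$, and its discontinuous version synchronizes uncertain Euler-Lagrange systems by the same deadline on every network. The impossibility in Theorem~\ref{th:growth} concerns the whole class $\mathcal L_\psi$ and laws that see the weights only through $y_i$. It does not cover a single known nonlinear leader, laws with private auxiliary states, or families of networks restricted to unit weights.

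\end{document}
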